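# Expansions for the Transformation Kernel Density Estimator with Unequal Bandwidths and a Growing Number of Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hössjer and Ruppert expanded the $t$th iterate of the transformation kernel density estimator at a point. They assumed a fixed $t$, bandwidths $h_k$ of a common order, and a kernel $K$ whose required smoothness increases with $t$. For fixed $t$, and under their assumption on the density $f$, we prove that the expansion of the $l$th derivative holds whenever $\max h_k\to0$, $n\min h_k\to\infty$ and $K^{(l)}$ has bounded variation. For $l=0$ we also prove a finite-sample linearization, uniform on compact intervals where $f$ is continuous and positive. It holds simultaneously for all $t$ and all bandwidths satisfying an explicit smallness condition. We expand the bias uniformly in $t$ for Hölder and for analytic densities. With geometrically decreasing bandwidths and $t\to\infty$, the estimator behaves like a kernel estimator of infinite order.

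## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with density $f$, distribution function $F$ and empirical distribution function $\mathbb F_n$. Let $K$ be a symmetric probability density on $[-1,1]$ and $K_h=K(\cdot/h)/h$. The transformation kernel density estimator (TKDE) of Ruppert and Cline (1994) transforms the data by an estimate of $F$, smooths them, and transforms back. Starting from $\hat F_0(x)=x$ and $\hat f_0=1$, its iterates are

$$
\hat f_k(x)=\hat f_{k-1}(x)\int K_{h_k}\big(\hat F_{k-1}(x)-\hat F_{k-1}(y)\big)\,d\mathbb F_n(y),\tag{1.1}
$$

where $\hat F_k$ is a primitive of $\hat f_k$. They are nonnegative, yet $\hat f_t$ attains the rate of a kernel of order $2t$.

Hössjer and Ruppert (1995), abbreviated HR below, identified the leading terms of the error. By their Theorem 3.1, these are

$$
\bar b_t(x)\prod_{k=1}^th_k^2+\int\check K_t(x-y)\,d(\mathbb F_n-F)(y),\tag{1.2}
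$$

and the expansion may be differentiated $l$ times. The theorem is pointwise in $x$. It requires $t$ to be fixed, all ratios $h_j/h_k$ to be bounded, and $K\in C^{2t+l-1}$. Remark 4.4 of HR predicts the orders of the two terms for general bandwidths, and Remark 4.7 discusses large $t$ informally.

Ruppert and Cline (1994) treat a case in which the last bandwidth is of smaller order than the others. Hössjer (1996) extends the recursions of HR to a broad class of varying bandwidth estimators, for a fixed number of steps with bandwidths of a common order. For other variable bandwidth estimators, with bias of order four or six, Giné and Sang (2010) obtain uniform rates.

We relax all four restrictions of the theorem of HR. Theorem 3.1 proves (1.2) and its derivatives for fixed $t$, with no condition on the bandwidth ratios and a condition on $K$ that does not involve $t$. This confirms the prediction of HR. For $l=0$ it covers the uniform and Epanechnikov kernels. Theorems 3.2 and 3.3 treat $l=0$ uniformly in $x$ and in the bandwidths, with constants that do not depend on $t$.

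Two applications require $t\to\infty$. With geometrically decreasing bandwidths, one sequence of iterates has bias $O(h_t^\beta)$ for every Hölder exponent $\beta>0$. It is asymptotically normal when undersmoothed, and a data-driven stopping rule gives the optimal uniform rate (Corollary 3.7). For analytic $f$ and suitable positive definite kernels, about $\log n$ iterations give the rate $n^{-1/2}$ up to a power of $\log n$ (Corollary 3.8).

The uniform results rest on the exact identity (3.6). It writes a TKDE step as a smoothing of residuals, by an operator that depends on the current error. For linear smoothers, the resulting product formula is familiar from $L_2$ boosting [Bühlmann and Yu (2003)] and Laplacian pyramids [Leeb (2019)]. That geometric bandwidths remove saturation in linear approximation is also known [Fernández, Rabin, Fishelov and Dorronsoro (2013); Hubbert and Levesley (2017)]. Our task is to control the nonlinear and random feedback in (1.1) over arbitrarily many steps.

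Section 2 fixes assumptions and notation. Section 3 states the theorems and derives them by induction from two one-step lemmas. Section 4 comments on their scope, and the Appendix proves the lemmas.

## 2. Assumptions and notation

Two conditions are always in force.

**Assumption 1.** The density $f$ is continuous and positive on a compact interval $J_0$. The set $J$ is a compact interval in the interior of $J_0$, of length $|J|\ge0$.

**Assumption 2.** The kernel $K$ is a symmetric probability density supported on $[-1,1]$, with total variation $V<\infty$.

Functions of bounded variation are taken right-continuous, and derivatives are right derivatives where necessary. Write $\mu_2=\int s^2K(s)\,ds$ and $Z=\mathbb F_n-F$. Let $\mathcal K$ and $\chi$ be the distribution function and characteristic function of $K$, and $\delta$ the unit mass at zero. Let $h_{\min}$ and $h_{\max}$ be the extremes of $h_1,\dots,h_t$. Constants $c,C$ may change from line to line.

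Additive constants in $\hat F_k$ do not affect (1.1), so we take

$$
\hat F_k(x)=\int\mathcal K\Big(\frac{\hat F_{k-1}(x)-\hat F_{k-1}(y)}{h_k}\Big)\,d\mathbb F_n(y).
$$

Replacing $\mathbb F_n$ by $F$ in every step defines nonrandom functions $\bar F_k$ and $\bar f_k$. We call $\bar f_k-f$ the bias.

For a given $x$, put $\tilde h_1=h_1$ and $\tilde h_k=h_k/f(x)$ for $k\ge2$. Let $Q=F^{-1}$ on $F(J_0)$. The quantities in (1.2) are

$$
\check K_k=\delta-(\delta-K_{\tilde h_1})*\cdots*(\delta-K_{\tilde h_k}),\qquad
\bar b_k=-\frac f2\Big(-\frac{\mu_2}2\Big)^k\big((f\circ Q)^2\big)^{(2k)}\circ F.\tag{2.1}
$$

Remark 4.1 compares them with the definitions in HR.

For the uniform results put $P_{k,k}=\delta$ and

$$
P_{j,k}=(\delta-K_{h_{j+1}})*\cdots*(\delta-K_{h_k}),\qquad M_k=\delta-P_{1,k},\qquad
\Lambda=\max_{1\le j\le k\le t}\|P_{j,k}\|_{TV}.
$$

Then $M_k$ is a function and $1\le\Lambda\le2^{t-1}$. The equivalent kernel and the linear stochastic term are

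$$
L_t(x,y)=K_{h_1}(x-y)+f(x)\Big\{M_t\big(F(x)-F(y)\big)-\int M_t\big(F(x)-F(v)\big)K_{h_1}(v-y)\,dv\Big\},
$$

$$
W_t(x)=\int L_t(x,y)\,dZ(y).
$$

We measure errors on the scale $u=F(x)$, by

$$
r_k=(\hat f_k/f-1)\circ Q,\qquad \bar r_k=(\bar f_k/f-1)\circ Q.
$$

Let $\alpha$ be the centred empirical distribution function of the uniform variables $F(X_i)$. Let $I_k$ be the set of points within $2(h_{k+1}+\dots+h_t)$ of $F(J)$. It lies in $F(J_0)$ when $\sum h_k$ is small. Put $e_0=0$, $e_k=\sup_{I_k}|\bar r_k|$ and

$$
D_k=|J|+\sum_{j=k}^th_j,\qquad
\varepsilon_k=\Big(\frac{\log(nD_k)}{nh_k}\Big)^{1/2},\qquad
\sigma_k=\Lambda\sum_{j=1}^k\varepsilon_j,\qquad
\eta_k=e_{k-1}+\sigma_k.
$$

Finally, $\|\cdot\|_0$ is the supremum norm. For $0<\tau\le1$, $\|\phi\|_\tau$ is $\|\phi\|_0$ plus the $\tau$-Hölder constant of $\phi$. For $\tau>1$, $\|\phi\|_\tau=\|\phi\|_0+\|\phi'\|_{\tau-1}$. We say that $f$ is $\beta$-Hölder if $\|f\|_\beta<\infty$ on $J_0$, and then write $\gamma=\min(\beta,1)$ and $q=\lceil\beta/2\rceil$.

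On intervals with length bounded away from zero and infinity, we use the standard inequalities

$$
\|\phi\psi\|_\tau\le C\big(\|\phi\|_\tau\|\psi\|_0+\|\phi\|_0\|\psi\|_\tau\big),\tag{2.2}
$$

$$
\|\psi-K_h*\psi\|_{\tau-\theta}\le Ch^\theta\|\psi\|_\tau,\qquad\theta\in\{\min(\tau,1),\min(\tau,2)\}.\tag{2.3}
$$

For (2.2) see Hörmander (1976, Appendix A). Inequality (2.3) follows from Taylor's formula and the symmetry of $K$. Its left side is taken over an interval shortened by $h$ at each end.

## 3. The main results

We begin with a fixed number of iterations.

**Theorem 3.1.** *Fix $t\ge1$, $l\ge0$ and $x\in J$. Suppose that $f\in C^{2t+l}$ near $x$. If $l\ge1$, suppose that $K$ is the $l$-fold integral of a function $K^{(l)}$ of bounded variation. Let the bandwidths be nonrandom, with $h_{\max}\to0$ and $nh_{\min}\to\infty$. Then, for every $C_1$, uniformly in $|y-x|\le C_1h_{\min}$,*

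$$
\begin{aligned}
\hat f_t^{(l)}(y)={}&f^{(l)}(y)+\big(\bar b_t^{(l)}(y)+o(1)\big)\prod_{k=1}^th_k^2\\
&+\int\check K_t^{(l)}(y-v)\,dZ(v)+o_p\big((nh_{\min}^{2l+1})^{-1/2}\big),
\end{aligned}\tag{3.1}
$$

*where the $o(1)$ term is nonrandom.*

In the next two theorems no constant depends on $n$, $t$ or the bandwidths.

**Theorem 3.2.** *There are $c,C>0$, depending only on $K$, $J$, $J_0$ and the extremes of $f$ on $J_0$, with the following property. For each $n$ and each integer $N\ge2$ there is an event of probability at least $1-N^{-2}$ on which*

$$
\sup_J|\hat f_t-\bar f_t-W_t|\le C\Lambda\sum_{k=2}^t\big(\eta_k\sigma_k+\eta_k^{1/2}\varepsilon_k\big),\qquad \sup_J|W_t|\le C\sigma_t,\tag{3.2}
$$

*simultaneously for all $t\ge1$ and all bandwidths such that*

$$
nD_t\ge N,\qquad\sum_{k=1}^th_k\le c,\qquad\Lambda\sum_{k=1}^t\eta_k\le c.\tag{3.3}
$$

**Theorem 3.3.** (i) *Let $f$ be $\beta$-Hölder, $\beta>0$, and let $\Lambda_0\ge1$. There are $c,C>0$ such that $\Lambda\le\Lambda_0$ and $\sum_kh_k^\gamma\le c$ imply $e_k\le Ch_k^\gamma$ for $k\le t$. If moreover $t>2q$, and $b$ is the largest of the last $2q$ bandwidths, then*

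$$
e_t\le Cb^\beta,\qquad\sup_{x\in J}|\bar f_t(x)-EL_t(x,X_1)|\le Cb^\beta\sum_{k=1}^th_k^\gamma.
$$

(ii) *Let $f$ be real analytic on $J_0$. There are $c,C>0$ such that $th_{\max}\le c$ implies $e_k\le\prod_{j\le k}(Ckh_j)^2$ for $1\le k\le t$, and*

$$
\sup_J\Big|\bar f_t-f-\bar b_t\prod_{k=1}^th_k^2\Big|\le(Cth_{\max})^2\prod_{k=1}^t(Cth_k)^2.
$$

The proofs start from a description of one step. Let $I'\subset[0,1]$ be an interval containing all points within $2h$ of an interval $I$. Let $r$ be a measurable function on $I'$ with $\|r\|_0\le1/3$, let $g=1+r$, and let $G$ be a primitive of $g$. For $u\in I$ and $|s|\le1$, the point $\xi_s(u)=G^{-1}(G(u)-hs)$ lies within $3h/2$ of $u$. Define

$$
A[r]\phi(u)=g(u)\int_{I'}K_h\big(G(u)-G(v)\big)\phi(v)\,dv,\qquad S\phi(u)=\int\phi(\xi_s(u))K(s)\,ds.
$$

We write $A[r]\,d\alpha$ when $\phi(v)\,dv$ is replaced by $d\alpha(v)$. A change of variables gives $A[r]\phi=gS(\phi/g)$, so $A[r]g=g$. Also $A[0]\phi=K_h*\phi$. Put

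$$
T_hr=r-A[r]r=g\,\{r/g-S(r/g)\},\tag{3.4}
$$

$$
R_hr=T_hr-(\delta-K_h)*r=(A[0]-A[r])r.\tag{3.5}
$$

Now take $k\ge2$, $h=h_k$, $I=I_k$ and $I'=I_{k-1}$, and suppose that $\|r_{k-1}\|_0\le1/3$. Since $\hat F_{k-1}$ is nondecreasing on the whole line, only points with $|F(y)-F(x)|<2h$ contribute to (1.1). Hence $1+r_k=A[r_{k-1}]1+A[r_{k-1}]\,d\alpha$. Substituting $1=g-r_{k-1}$ gives the first of the exact identities

$$
r_k=T_{h_k}r_{k-1}+A[r_{k-1}]\,d\alpha,\qquad\bar r_k=T_{h_k}\bar r_{k-1}.\tag{3.6}
$$

The second holds for the same reason when $\|\bar r_{k-1}\|_0\le1/3$.

In the following lemma, norms of inputs are over $I'$ and norms of outputs are over $I$. We write $\mathcal U_d$ for the open complex $d$-neighbourhood of $F(J)$.

**Lemma 3.4.** *Let $\|r\|_0,\|\tilde r\|_0\le1/3$.*

(i) $\|(A[r]-A[\tilde r])\phi\|_0\le C\|r-\tilde r\|_0\|\phi\|_0$, *and*

$$
\|R_hr-R_h\tilde r\|_0\le C(\|r\|_0+\|\tilde r\|_0)\|r-\tilde r\|_0.
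$$

(ii) *Suppose that $\varepsilon\le1$ and $|\alpha(u)-\alpha(v)|\le C'h\varepsilon\{(|u-v|/h)^{1/2}+\varepsilon\}$ on $I'$. Then, with $C=C(K,C')$,*

$$
\|K_h*d\alpha\|_0\le C\varepsilon,\qquad\|A[r]\,d\alpha-K_h*d\alpha\|_0\le C\varepsilon(\|r\|_0^{1/2}+\varepsilon).
$$

(iii) *Suppose that $\|r\|_\beta\le M$. For $0<\tau\le\beta$ and $\theta$ as in (2.3),*

$$
\|T_hr\|_{\tau-\theta}\le Ch^\theta\|r\|_\tau,\qquad\|R_hr\|_\beta\le C\|r\|_{\beta-\gamma}.
$$

*Here $C$ depends only on $K$, $\beta$, $M$ and a positive lower bound for $|I|$.*

(iv) *Suppose that $r$ is holomorphic and bounded by $1/3$ on $\mathcal U_{d+b}$. Then $T_hr(u)$ extends holomorphically to $u\in\mathcal U_d$ and complex $|h|\le b/3$. The extension is even in $h$ and bounded by $(3|h|/b)^2\sup|r|$. It preserves holomorphic dependence of $r$ on a parameter.*

Under the conditions of Theorem 3.1, $r_k$ need not be uniformly small on a window of width $h_{\max}$. For that theorem we therefore work with distribution functions. A *scale* is a nonrandom sequence $a\to0$ with $na\to\infty$. Call a sequence of random functions $Y$ *negligible* if, for every scale,

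$$
\sup_{|y-x|\le a}|Y(y)-Y(x)|=o_p\big((a/n)^{1/2}\big).\tag{3.7}
$$

Put $\zeta=(h_{\min}/n)^{1/2}$ and

$$
|Y|_*=\max_{1\le j\le l+1}h_{\min}^j\sup_{|y-x|\le C_1h_{\min}}|Y^{(j)}(y)|.
$$

Statements about $|\cdot|_*$ are meant for every fixed $C_1$.

**Lemma 3.5.** *Assume the conditions of Theorem 3.1, and put $Y_k=\hat F_k-\bar F_k-\check K_k*Z$. Let $2\le k\le t$, and suppose that $\bar f_{k-1}\to f$ in $C^{l+1}$ near $x$. If $Y_{k-1}$ is negligible and $|Y_{k-1}|_*=o_p(\zeta)$, then $Y_k$ has the same two properties.*

**Proof of Theorem 3.1.** Let $\kappa(s)=\int_{|s|}^1(v-|s|)K(v)\,dv$ for $|s|\le1$. Then $\int\kappa=\mu_2/2$, and Taylor's formula reads

$$
K_h*\psi-\psi=h^2\int\psi''(\cdot-hs)\kappa(s)\,ds.\tag{3.8}
$$

Put $\pi_k=\prod_{j\le k}h_j^2$ and $\psi_k=(\bar b_k/f)\circ Q$. We claim that, on a fixed neighbourhood of $F(x)$,

$$
\bar r_k/\pi_k\to\psi_k\quad\text{in }C^{2(t-k)+l},\qquad k=1,\dots,t.\tag{3.9}
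$$

For $k=1$ this follows from (3.8) and $((f\circ Q)^2)''=2(f''/f)\circ Q$.

Assume (3.9) for $k-1$. Let $g=1+\bar r_{k-1}$ and $\partial_G=g^{-1}d/du$. Since $S\phi=(K_h*(\phi\circ G^{-1}))\circ G$, formulas (3.4) and (3.8) give

$$
\bar r_k=-h_k^2\,g\int\big(\partial_G^2(\bar r_{k-1}/g)\big)\circ\xi_s\;\kappa(s)\,ds.
$$

Let $m=2(t-k)+l$. On a slightly smaller interval, $g\to1$ and $\xi_s\to\mathrm{id}$ in $C^{m+2}$, uniformly in $s$. Also $\partial_G^2(\bar r_{k-1}/g)/\pi_{k-1}\to\psi_{k-1}''$ in $C^m$. By uniform continuity, $\bar r_k/\pi_k\to-\mu_2\psi_{k-1}''/2=\psi_k$ in $C^m$. This proves (3.9), which gives the nonrandom part of (3.1).

Since $Y_1=0$, Lemma 3.5 and (3.9) give $|Y_t|_*=o_p(\zeta)$ by induction. The derivative of order $l+1$ yields the random part of (3.1). □

**Proof of Theorem 3.2.** Work on the event of Lemma A.1, with $u_0\in F(J)$. Step $k$ uses $\alpha$ only within $CD_k$ of $u_0$, and $nD_k\ge N$. So the hypothesis of Lemma 3.4(ii) holds there with $h=h_k$, $\varepsilon=\varepsilon_k$ and a fixed $C'$. Note that $\varepsilon_k\le\eta_k\le c\le1$. A function with index $k$ is measured on $I_k$.

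Put $w_k=r_k-\bar r_k$. We have $\|w_1\|_0\le C\varepsilon_1$, because

$$
(\hat f_1-\bar f_1)(y)=h_1^{-1}\int\{Z(y-h_1s)-Z(y)\}\,dK(s).
$$

Define

$$
\ell_k=P_{1,k}*w_1+\sum_{j=2}^kP_{j,k}*K_{h_j}*d\alpha=P_{1,k}*w_1+M_k*d\alpha.\tag{3.10}
$$

Then $W_t=f\cdot(\ell_t\circ F)$ on $J$, and $\|\ell_k\|_0\le C_2\sigma_k$ for a fixed $C_2$.

We show by induction that $\|w_k\|_0\le(C_2+1)\sigma_k$. This holds for $k=1$, since $w_1=\ell_1$. Suppose it holds for all indices below $k$. For $2\le j\le k$, both $\|r_{j-1}\|_0$ and $\|\bar r_{j-1}\|_0$ are then at most $(C_2+1)\eta_j$, which is below $1/3$ for small $c$. By (3.5) and (3.6),

$$
w_j=(\delta-K_{h_j})*w_{j-1}+K_{h_j}*d\alpha+d_j,
$$

where

$$
d_j=R_{h_j}r_{j-1}-R_{h_j}\bar r_{j-1}+A[r_{j-1}]\,d\alpha-K_{h_j}*d\alpha.
$$

Lemma 3.4(i) and (ii) give $\|d_j\|_0\le C(\eta_j\sigma_j+\eta_j^{1/2}\varepsilon_j)$. Solving the linear recursion gives $w_k-\ell_k=\sum_{j=2}^kP_{j,k}*d_j$. Hence, by (3.3),

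$$
\|w_k-\ell_k\|_0\le C\Lambda\sum_{j=2}^k(\eta_j\sigma_j+\eta_j^{1/2}\varepsilon_j)\le C(c+c^{1/2})\sigma_k.
$$

The constant $C$ does not depend on $k$ or $c$. For small $c$ the right side is at most $\sigma_k$, which closes the induction. The case $k=t$ gives (3.2). □

**Proof of Theorem 3.3.** (i) Enlarging $J$, we may assume $|J|>0$. By (2.3), $\|\bar r_1\|_\beta\le M_0$ for a fixed $M_0$, and $\|\bar r_1\|_{\beta-\gamma}\le Ch_1^\gamma$. Put $M=\Lambda_0(M_0+1)$. We claim that

$$
\|\bar r_k\|_\beta\le M,\qquad\|\bar r_k\|_{\beta-\gamma}\le C_Mh_k^\gamma,\qquad k\le t.\tag{3.11}
$$

Suppose this holds for all indices below $k$. For small $c$, (3.6) then holds up to $k$, and Lemma 3.4(iii) gives the second inequality at $k$. The same lemma gives the bound in

$$
\bar r_k=P_{1,k}*\bar r_1+\sum_{j=2}^kP_{j,k}*R_{h_j}\bar r_{j-1},\qquad\|R_{h_j}\bar r_{j-1}\|_\beta\le C_M'h_{j-1}^\gamma.\tag{3.12}
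$$

Thus $\|\bar r_k\|_\beta\le\Lambda_0(M_0+C_M'c)\le M$ for small $c$. This proves (3.11), and hence $e_k\le Ch_k^\gamma$.

For $k>q$, start from $\|\bar r_{k-q}\|_\beta\le M$ and apply Lemma 3.4(iii) $q$ times with $\theta=\min(\tau,2)$. This gives $e_k\le C\max(h_{k-q+1},\dots,h_k)^\beta$. In particular $e_k\le Cb^\beta$ for $t-q\le k\le t$.

Since $EL_t(x,X_1)=f(x)\{1+(P_{1,t}*\bar r_1)(F(x))\}$, it remains to bound the sum in (3.12) for $k=t$. For $j\le t-q$, write $P_{j,t}=P_{t-q,t}*P_{j,t-q}$ and apply (2.3) to the last $q$ factors. The $j$th term is then at most $Cb^\beta h_{j-1}^\gamma$ in supremum norm. For $j>t-q$, Lemma 3.4(i) bounds it by $Ce_{j-1}^2\le Cb^\beta h_{j-1}^\gamma$. Summing over $j$ proves (i).

(ii) The function $Q$ is analytic, and

$$
\bar r_1(u)=\int\Big\{\frac{f(Q(u)-h_1s)}{f(Q(u))}-1\Big\}K(s)\,ds.
$$

For some $d>0$, this is holomorphic in $u\in\mathcal U_{2d}$ and small complex $h_1$. It is even in $h_1$ and bounded by $C|h_1|^2$.

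Allow complex bandwidths with $|h_j|\le2c/t$, where $c$ is small. For given $k\le t$, apply Lemma 3.4(iv) $k-1$ times with $b=d/k$. The supremum never increases, so it stays below $1/3$, and

$$
\sup_{\mathcal U_d}|\bar r_k|\le\prod_{j\le k}(Ck|h_j|)^2.
$$

For real bandwidths $I_k\subset\mathcal U_d$, which proves the bound on $e_k$.

Now replace every $h_j$ by $zh_j$, with $|z|<z_0=2c/(th_{\max})$. Note that $z_0\ge2$. For $u\in F(J)$, the function $z^{-2t}\bar r_t(u)$ is holomorphic and even in $z$, and bounded by $\prod(Cth_j)^2$. By (3.9), its value at zero is $\pi_t\psi_t(u)$. By Schwarz's lemma, its values at $1$ and $0$ differ by at most $2z_0^{-2}\prod(Cth_j)^2$. □

To apply the theorems with large $t$, we need bounds on $\Lambda$.

**Proposition 3.6.** (i) *If every interval $[h,2h)$ contains at most $m$ of the bandwidths, counted with multiplicity, then $\Lambda\le(2e^V)^m$.*

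(ii) *Suppose that all bandwidths equal $h$, and that $0\le\chi(\omega)\le C|\omega|^{-p}$ for some $p\ge2$. Then $\Lambda\le Ct^{7/16}$ and $\int M_t^2\le Ct^{1/p}/h$.*

**Proof.** (i) Let $\lambda_i$ be the supremum of the total variation norms of convolution products $\prod_{j=1}^i(\delta-K_{a_j})$ with $a_{j+1}\le a_j/2$. Then $\lambda_1\le2$. For $i\ge2$,

$$
\prod_{j=1}^i(\delta-K_{a_j})=\prod_{j=2}^i(\delta-K_{a_j})-(K_{a_1}-K_{a_1}*K_{a_i})*\prod_{j=2}^{i-1}(\delta-K_{a_j}).
$$

Moreover $\int|K_{a_1}-K_{a_1}*K_{a_i}|\le Va_i/a_1\le V2^{1-i}$. With $\lambda_0=1$, this gives $\lambda_i\le(1+V2^{1-i})\max_{j<i}\lambda_j$, so $\lambda_i\le2e^V$ for all $i$. Sort the bandwidths occurring in $P_{j,k}$ and take every $m$th one. This splits $P_{j,k}$ into at most $m$ such products.

(ii) By scaling, take $h=1$. The function $\delta-(\delta-K)^{*m}$ has Fourier transform $\chi_m=1-(1-\chi)^m$. Since $0\le\chi_m\le\min(1,m\chi)$, we have $\int\chi_m^2\le Cm^{1/p}$, which is the second claim. Integration by parts, the Cauchy–Schwarz inequality and $\chi''\in L^2$ give

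$$
\int(\chi_m')^2=\frac{m^2}{2m-1}\int\chi_{2m-1}'\chi'=-\frac{m^2}{2m-1}\int\chi_{2m-1}\chi''\le Cm^{1+1/(2p)}.
$$

Carlson's inequality states that $(\int|\phi|)^4\le C\int\phi^2\int y^2\phi(y)^2\,dy$. With Plancherel's identity it gives $\Lambda\le Ct^{1/4+3/(8p)}\le Ct^{7/16}$. □

For $0<\rho<1$, define $K_\infty$ by its Fourier transform

$$
1-\prod_{i=0}^\infty\big(1-\chi(\rho^{-i}\omega)\big).
$$

The product converges because $|\chi(\omega)|\le V/|\omega|$. By Proposition 3.6(i) its tail products are uniformly bounded, so it is $O(\omega^{2m})$ at zero for every $m$. In this sense $K_\infty$ has infinite order.

**Corollary 3.7.** *Let $f$ be $\beta$-Hölder for some $\beta>0$. Take $h_k=\rho^{k-1}/\log n$, and put $\bar\varepsilon_k=(\log n/(nh_k))^{1/2}$.*

(i) *If $t\to\infty$ and $\bar\varepsilon_t\to0$, then almost surely*

$$
\sup_{x\in J}\Big|\hat f_t(x)-\frac1n\sum_{i=1}^nL_t(x,X_i)\Big|=o(h_t^\beta+\bar\varepsilon_t),\qquad\sup_J|\hat f_t-f|=O(h_t^\beta+\bar\varepsilon_t).
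$$

(ii) *If $t$ is nonrandom, $nh_t\to\infty$ and $nh_t^{2\beta+1}\to0$, then for $x\in J$,*

$$
(nh_t)^{1/2}\Big(\frac{\hat f_t(x)}{f(x)}-1\Big)\to_d\mathcal N\Big(0,\int K_\infty^2\Big).
$$

(iii) *Let $\mathcal T=\{k\ge\log\log n:nh_k\ge\log^2n\}$. Let $\hat t$ be the smallest $t\in\mathcal T$ such that $|\hat f_t-\hat f_k|\le A\bar\varepsilon_k\hat f_k$ on $J$ for all $k\ge t$ in $\mathcal T$. If the constant $A$ exceeds a threshold depending only on $K$ and $\rho$, then almost surely*

$$
\sup_J|\hat f_{\hat t}-f|=O\big((\log n/n)^{\beta/(2\beta+1)}\big).
$$

The rule in (iii) is the method of Lepski (1990), and uses no knowledge of $\beta$. The rate is the minimax rate for uniform loss [see Korostelev and Nussbaum (1999)].

**Proof.** By Proposition 3.6(i), $\Lambda$ is bounded in terms of $K$ and $\rho$. Also $\sum h_k^\gamma\to0$, so Theorem 3.3(i) applies.

Suppose $nD_t\ge2$. For $j\le k$ we have $D_j\le C\rho^{j-k}D_k$, and therefore

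$$
\varepsilon_j\le C(1+k-j)^{1/2}\rho^{(k-j)/2}\varepsilon_k\le C\rho^{(k-j)/3}\varepsilon_k.
$$

It follows that $\sigma_k\le C\varepsilon_k$, $\eta_k\le C(h_k^\gamma+\varepsilon_k)$ and $\sum\eta_k\le C(h_1^\gamma+\varepsilon_t)$. So the last two conditions in (3.3) hold once $n$ is large and $\varepsilon_t$ is small. Using $h_k^{\gamma/2}\le\rho^{-(t-k)/4}h_t^{\gamma/4}$ in (3.2), we obtain

$$
\sup_J|\hat f_t-\bar f_t-W_t|\le C\varepsilon_t\big(\varepsilon_t^{1/2}+h_t^{\gamma/4}\big).\tag{3.13}
$$

(i) Enlarge $J$ so that $|J|>0$, and take $N=\lfloor n\min(|J|,1)\rfloor$. Then $\varepsilon_k\asymp\bar\varepsilon_k$. The claims follow from (3.2), (3.13), Theorem 3.3(i) and the Borel–Cantelli lemma.

(ii) Take $J=\{x\}$ and $N=\lfloor nh_t\rfloor$, so that $\varepsilon_t^2=\log(nh_t)/(nh_t)$. Since $h_t=o(n^{-1/(2\beta+1)})$, we have $t\to\infty$, and both the bias and (3.13) are $o((nh_t)^{-1/2})$. By Minkowski's inequality, the term $P_{1,t}*w_1$ in (3.10) has standard deviation $O((nh_1)^{-1/2})$, which is also of smaller order.

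It remains to treat $M_t*d\alpha$. We have

$$
h_tM_t(h_t\,\cdot)=\sum_{i=0}^{t-2}K_{\rho^{-i}}*\prod_{0\le j<i}(\delta-K_{\rho^{-j}}).
$$

The $i$th term is $O(\rho^i)$ in supremum norm and $O(\rho^{i/2})$ in $L^2$. So the sum is bounded and converges in $L^2$ to $K_\infty$. Lindeberg's theorem, applied to the variables $M_t(F(x)-F(X_i))$, gives (ii).

(iii) Use the event from (i). Lemma A.1 with $D=1$ gives $\|K_{h_j}*d\alpha\|_0\le2C_0V\bar\varepsilon_j$ whenever $\bar\varepsilon_j\le1$. Hence $\|M_k*d\alpha\|_0\le A_0\bar\varepsilon_k$ for $k\in\mathcal T$, with $A_0=A_0(K,\rho)$. The term $P_{1,k}*w_1$ and the bound (3.13) at $t=k$ are $o(\bar\varepsilon_k)$, uniformly on $\mathcal T$.

On $F(J)$ we have $|\bar r_k|\le Ch_k^\beta$. Let $t^*$ be the first $k$ for which this bound is at most $\bar\varepsilon_k$. For large $n$, $t^*\in\mathcal T$, $\bar\varepsilon_{t^*}\asymp(\log n/n)^{\beta/(2\beta+1)}$, and

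$$
\sup_J|\hat f_k/f-1|\le(A_0+2)\bar\varepsilon_k,\qquad t^*\le k\in\mathcal T.
$$

If $A\ge3(A_0+2)$, this forces $\hat t\le t^*$. The definition of $\hat t$ then gives $\sup_J|\hat f_{\hat t}-\hat f_{t^*}|=O(\bar\varepsilon_{t^*})$, which completes the proof. □

**Corollary 3.8.** *Let $f$ be real analytic on $J_0$, and let $K$ be as in Proposition 3.6(ii). Take $t=\lceil\log n\rceil$ and $h_1=\dots=h_t=c_1/t$, where $c_1>0$ is sufficiently small, depending on $f$, $K$ and $J$. Then*

$$
\sup_J|\hat f_t-f-W_t|=O\big(n^{-1/2}(\log n)^{7/16}\big)\ \text{a.s.},\qquad
\sup_{x\in J}EW_t(x)^2=O\big(n^{-1}(\log n)^{1+1/p}\big).
$$

For even $p$, the density of the mean of $p$ independent uniform variables on $[-1,1]$ is such a kernel.

**Proof.** Write $h=c_1/t$ and choose $J$ and $N$ as in the proof of Corollary 3.7(i). For small $c_1$, Theorem 3.3(ii) gives $e_k^{1/2}\le Ckh2^{-k}$ and $e_t\le4^{-t}\le1/n$. With $\varepsilon=n^{-1/2}\log n$ we have $\varepsilon_k\le C\varepsilon$ and $\sigma_k\le C\Lambda k\varepsilon$. Also $\Lambda h=O(t^{-9/16})$. So (3.3) holds for large $n$, and the remainder in (3.2) is at most

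$$
C\varepsilon(\Lambda h+\Lambda^2h^2)+O(n^{-2/3}).
$$

This proves the first claim. By Young's inequality, $\int L_t(x,y)^2f(y)\,dy\le C(h^{-1}+\int M_t^2)$, and Proposition 3.6(ii) gives the second. □

## 4. Additional remarks

**Remark 4.1.** Expanding the product in (2.1) gives the kernel (4.3) of HR. Their operator $B$ satisfies $B(f\cdot\psi\circ F)=f^3\cdot\psi''\circ F$, so (2.1) solves their bias recursion in closed form. HR also differentiate the dependence of the kernel on $x$. Under their assumptions, their (3.25) and Lemma A.1 show that this only changes the remainder. Thus Theorem 3.1 contains their theorem.

The closed form shows that $\bar b_t$ vanishes on an interval exactly when $f^2$ is a polynomial in $F$ of degree below $2t$ there. For the logistic density $f=F(1-F)$, this holds for all $t\ge3$.

**Remark 4.2.** The random remainder in (3.1) is always of smaller order than the standard deviation of the linear term. Along subsequences, the Fourier transform of $\check K_t$ at $\omega/h_{\min}$, $\omega\ne0$, converges to $1-\prod_i(1-\chi(c_i\omega))$. Here the product is nonempty and all $c_i>0$, so the limit is close to 1 near zero. Fatou's lemma gives $\int(\check K_t^{(l)})^2\ge ch_{\min}^{-2l-1}$ for large $n$. The variance of the linear term at $x$ is asymptotic to $n^{-1}f(x)\int(\check K_t^{(l)})^2$.

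**Remark 4.3.** The condition $nh_{\min}\to\infty$ in Theorem 3.1 is necessary even for consistency. Suppose that it fails and the other conditions hold. Pass to a subsequence on which $nh_k$ is bounded for some $k$, while $nh_j\to\infty$ for $j<k$. By the theorem and (A.1), with probability tending to one, $\hat f_{k-1}$ is bounded away from zero within $O(1/n)$ of $x$. For any $C$, with probability bounded away from zero, no observation lies within $Ch_k$ of $x$. For large $C$ these two events give $\hat f_k(x)=0$, and then $\hat f_t(x)=0$ by (1.1).

**Remark 4.4.** The event in Theorem 3.2 does not depend on the bandwidths, so they may be arbitrary functions of the data. Let $t$ be fixed and $f\in C^{2t}(J_0)$. Suppose that $h_{\max}\to0$ and $nh_{\min}/\log n\to\infty$ almost surely. Then (3.2) and (3.9) give, almost surely and uniformly on $J$,

$$
\hat f_t=f+(\bar b_t+o(1))\prod_{k=1}^th_k^2+W_t+o\big((\log n/(nh_{\min}))^{1/2}\big).
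$$

HR refer to their report (1993) for plug-in bandwidths. Uniformity in the bandwidth for ordinary kernel estimators is treated by Einmahl and Mason (2005).

**Remark 4.5.** If $\chi$ takes negative values and the bandwidths are equal, then $\Lambda\ge(1-\min\chi)^{t-1}$ grows exponentially. This is the instability that Cornillon, Hengartner and Matzner-Løber (2008) found for boosting with the Epanechnikov kernel. Proposition 3.6(i) shows that spreading out the bandwidths removes it, whatever their order.

**Remark 4.6.** Our results for growing $t$ concern $l=0$ and intervals where $f$ is positive. They are statements in probability or almost surely, and are not risk bounds. The squared rate in Corollary 3.8 exceeds by a factor $(\log n)^{1/p}$ the minimax rate $n^{-1}\log n$ for densities analytic in a strip [Golubev and Levit (1996)].

## Appendix

We need two elementary bounds on the oscillation of the empirical process. Sharper results of this kind are due to Stute (1982). Set $\alpha=0$ outside $[0,1]$.

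**Lemma A.1.** *Fix $u_0\in[0,1]$ and an integer $N\ge2$. With probability at least $1-N^{-2}$,*

$$
|\alpha(u)-\alpha(v)|\le C_0\Big\{\Big(\frac{|u-v|\log(nD)}n\Big)^{1/2}+\frac{\log(nD)}n\Big\}
$$

*for all $D\ge N/n$ and all $u,v\in[u_0-D,u_0+D]$. The constant $C_0$ is absolute.*

**Proof.** Put $u_i=u_0+i/n$ for $i\in\mathbb Z$. For a pair $(i,j)$ let $m=\max(|i|,|j|,N)$. By Bernstein's inequality,

$$
|\alpha(u_i)-\alpha(u_j)|\le C\{(|u_i-u_j|\,n^{-1}\log m)^{1/2}+n^{-1}\log m\}
$$

except with probability $m^{-10}$. At most $(2m+1)^2\le m^5$ pairs share a given $m$, and $\sum_{m\ge N}m^{-5}\le N^{-2}$.

For $u\in[u_i,u_{i+1}]$, monotonicity gives $|\alpha(u)-\alpha(u_i)|\le|\alpha(u_{i+1})-\alpha(u_i)|+1/n$. The grid points needed for a given $D$ have $m\le nD+1\le(nD)^2$, and the lemma follows. □

Call a sequence of random functions $Y$ *regular* if two conditions hold for every scale $a$. First, (3.7) holds with $O_p$ in place of $o_p$. Second, for every nonrandom $\theta\to0$,

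$$
\sup\{|Y(y)-Y(y')|:\ |y-x|,|y'-x|\le a,\ |y-y'|\le\theta a\}=o_p\big((a/n)^{1/2}\big).
$$

The second condition then also holds for random $\theta=o_p(1)$. Negligible sequences are regular.

**Lemma A.2.** *Let $\nu=\nu_n$ be nonrandom signed measures with bounded total variation and supports shrinking to $\{0\}$. Then $\nu*Z$ is regular.*

**Proof.** On $[0,1)$ the process $\alpha$ has stationary increments, and $\alpha(u)/(1-u)$ is a martingale. Doob's inequality and the binomial fourth moment give

$$
E\sup_{0\le y-y_0\le b}|Z(y)-Z(y_0)|^4\le Cb^2/n^2
$$

for $y_0$ near $x$ and small $b\ge1/n$.

Let $1/(na)\le\theta\le1$. Cover an interval of length $2a$ by $O(1/\theta)$ intervals of length $\theta a$. The modulus of continuity of $Z$ at distance $\theta a$ then has fourth moment at most $C\theta a^2/n^2$. This bound is uniform under small translations, so by Minkowski's inequality it also holds for $\nu*Z$. Taking $\theta=1$ proves the first condition. For the second, replace $\theta$ by $\max(\theta,1/(na))$. □

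**Proof of Lemma 3.4.** (i) Fix $u$ and put $\eta=\|r-\tilde r\|_0$. Let $z(v)=(G(u)-G(v))/h$, and define $\tilde z$ similarly from $\tilde r$. Only $|v-u|\le2h$ matters, and there $|z-\tilde z|\le2\eta$. Since $|z'|\ge2/(3h)$,

$$
\frac1h\int|K(z)-K(\tilde z)|\,dv\le\frac1h\iint1\{|z(v)-s|\le2\eta\}\,dv\,|dK|(s)\le6V\eta.
$$

Changing the outer factor from $g(u)$ to $\tilde g(u)$ costs at most $3\eta/2$. This proves the first bound. The second follows from

$$
R_hr-R_h\tilde r=(A[0]-A[r])(r-\tilde r)+(A[\tilde r]-A[r])\tilde r.
$$

(ii) Since $K(z)=\int1\{s\le z\}\,dK(s)$ and $\int dK=0$,

$$
A[r]\,d\alpha(u)=\frac{g(u)}h\int\{\alpha(\xi_s(u))-\alpha(u)\}\,dK(s).
$$

Taking $r=0$ gives the first bound. The identity $\xi_s-u+hs=-\int_u^{\xi_s}r$ shows that $|\xi_s-(u-hs)|\le3h\|r\|_0/2$. Replacing $\xi_s$ by $u-hs$ therefore costs $C\varepsilon(\|r\|_0^{1/2}+\varepsilon)$. Replacing $g(u)$ by 1 costs $C\varepsilon\|r\|_0$.

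(iii) Write $A=A[r]$. Since $g\ge2/3$ and $\|g\|_\beta\le M+1$, multiplication by $g^{\pm1}$ and composition with $G$ or $G^{-1}$ are bounded in $\|\cdot\|_\tau$ for $0\le\tau\le\beta$. Hence so is $S\phi=(K_h*(\phi\circ G^{-1}))\circ G$. The bound on $T_hr$ follows from (3.4) and (2.3).

For $R_hr$, use the identity $(A-S)\psi=rS(\psi/g)-S(r\psi/g)$. By (2.2),

$$
\|(A-S)\psi\|_\tau\le C(\|r\|_\tau\|\psi\|_0+\|r\|_0\|\psi\|_\tau),\qquad0\le\tau\le\beta.
$$

Put $\Gamma=S-A[0]$. The last display and (i) give $\|\Gamma\phi\|_0\le C\|r\|_0\|\phi\|_0$. Since $\xi_s'=g/(g\circ\xi_s)$, we have $(S\phi)'=A\phi'$. Therefore

$$
(\Gamma\phi)'=(A-A[0])\phi'=\Gamma\phi'+(A-S)\phi',
$$

and in particular $\|(\Gamma\phi)'\|_0\le C\|r\|_0\|\phi'\|_0$.

Let $0<\tau\le1$, and take two points of $I$ at distance $b$. Extend $\phi$ by constants outside $I'$, and let $\phi_1$ be its moving average over length $b$. Then

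$$
\|\phi-\phi_1\|_0\le b^\tau\|\phi\|_\tau,\qquad\|\phi_1'\|_0\le b^{\tau-1}\|\phi\|_\tau.
$$

So the increment of $\Gamma\phi$ between the two points is at most $Cb^\tau\|r\|_0\|\phi\|_\tau$. This proves

$$
\|\Gamma\phi\|_\tau\le C\|r\|_{(\tau-1)_+}\|\phi\|_\tau
$$

for $\tau\le1$. The formula for $(\Gamma\phi)'$ and the bound on $A-S$ extend it to all $\tau\le\beta$, by induction on $\lceil\tau\rceil$. The claim follows because $R_hr=-\Gamma r-(A-S)r$ and $(\beta-1)_+=\beta-\gamma$.

(iv) Let $u\in\mathcal U_d$ and $|w|<2b/3$. The map $\xi\mapsto u+w-\int_u^\xi r$ is a contraction of the closed disc of radius $3|w|/2$ about $u$. Its fixed point $\xi(u,w)$ is a uniform limit of iterates, so it is holomorphic in $u$, $w$ and any parameters. For real arguments $\xi_s(u)=\xi(u,-hs)$.

Put $\psi(w)=(r/g)(\xi(u,w))$. By the symmetry of $K$, (3.4) becomes

$$
T_hr(u)=g(u)\int\Big\{\psi(0)-\frac{\psi(hs)+\psi(-hs)}2\Big\}K(s)\,ds,
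$$

which defines the extension. As a function of $w=hs$, the expression in braces has a double zero at the origin and is bounded by $3\sup|r|$. By Schwarz's lemma it is at most $3(3|h|/(2b))^2\sup|r|$. Since $|g|\le4/3$, the claim follows. □

**Proof of Lemma 3.5.** Take $x=0$.

*Step 1. Smoothing a regular sequence.* Let $h$ be one of the $\tilde h_i$. For a locally bounded, right-continuous $W$,

$$
(K_h*W)^{(j)}(z)=h^{-j}\int\{W(z-hs)-W(0)\}\,dK^{(j-1)}(s),\qquad1\le j\le l+1.\tag{A.1}
$$

Since $h\ge ch_{\min}$, we have $h_{\min}^jh^{-j}(h/n)^{1/2}\le C\zeta$. This has two consequences.

(a) If $W$ is regular, then $|K_h*W|_*=O_p(\zeta)$. Moreover, on $[-C_1h_{\min},C_1h_{\min}]$, shifts of size $o_p(h_{\min})$ change $h_{\min}^j(K_h*W)^{(j)}$ by $o_p(\zeta)$, uniformly.

(b) If $W$ is negligible, then $|K_h*W|_*=o_p(\zeta)$, and $K_h*W$ is negligible.

For the last assertion, use averaging when $a\ge h$, and (A.1) with $j=1$ when $a<h$. The oscillation of $K_h*W$ on $[-a,a]$ is then

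$$
\min(1,a/h)\,o_p\big(((a+h)/n)^{1/2}\big)=o_p\big((a/n)^{1/2}\big).
$$

*Step 2. The transformed sample.* Put $h=\tilde h_k$ and

$$
\hat G=\frac{\hat F_{k-1}-\hat F_{k-1}(0)}{f(0)},\qquad\bar G=\frac{\bar F_{k-1}-\bar F_{k-1}(0)}{f(0)},\qquad\Delta=\hat G-\bar G.
$$

Up to an additive constant, $f(0)\Delta=\check K_{k-1}*Z+Y_{k-1}$. With $\check K_0=0$ we have

$$
\check K_{k-1}*Z=\sum_{1\le i<k}K_{\tilde h_i}*(\delta-\check K_{i-1})*Z.
$$

By Lemma A.2, (a) and the hypothesis, $\Delta$ is regular and $|\Delta|_*=O_p(\zeta)$. Note that $\Delta(0)=0$ and $\zeta=o(h_{\min})$. Hence, for every scale $a$,

$$
\sup_{|y|\le a}|\hat G(y)-y|=o_p(a),\qquad|\hat G-\mathrm{id}|_*=o_p(h_{\min}).\tag{A.2}
$$

Let $\hat H$ be the empirical distribution function of the $\hat G(X_i)$, and $H$ the distribution function of $\bar G(X_1)$. Near zero, $H=F\circ\bar G^{-1}$ has $l+2$ uniformly bounded derivatives, and $H'\to f(0)$ uniformly.

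For $|z|\le a$ let $y=\sup\{v:\hat G(v)\le z\}$. The function $\hat G$ is continuous and nondecreasing. So (A.2) gives $y=z+o_p(a)$ uniformly, and $\bar G(y)=z-\Delta(y)$ with probability tending to one. By the regularity of $Z$ and $\Delta$,

$$
\begin{aligned}
\hat H(z)-H(z)&=Z(y)+H(z-\Delta(y))-H(z)\\
&=Z(z)-f(0)\Delta(z)+o_p\big((a/n)^{1/2}\big),
\end{aligned}
$$

uniformly in $|z|\le a$. Thus $\hat H-H$ differs from $(\delta-\check K_{k-1})*Z$ by a negligible sequence, and in particular it is regular. Put $\Psi=K_h*(\hat H-H)$. By (b),

$$
\Psi=(\check K_k-\check K_{k-1})*Z+E,\qquad E\text{ negligible},\quad|E|_*=o_p(\zeta).\tag{A.3}
$$

So $\Psi$ is regular as well.

*Step 3. Transforming back.* Put $\Phi=K_h*H$. Then $\hat F_k=(\Phi+\Psi)\circ\hat G$ and $\bar F_k=\Phi\circ\bar G$. Hence

$$
\hat F_k-\bar F_k=\Psi\circ\hat G+\Delta\,\Theta,\qquad\Theta=\int_0^1\Phi'(\bar G+\theta\Delta)\,d\theta.
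$$

By (A.3), up to an additive constant,

$$
Y_k=Y_{k-1}+E+(\Psi\circ\hat G-\Psi)+\Delta\,(\Theta-f(0)).\tag{A.4}
$$

The first two terms have the required properties.

The third term is negligible by (A.2) and the regularity of $\Psi$. By (A.2), $\hat G'=1+o_p(1)$ and $h_{\min}^{j-1}\hat G^{(j)}=o_p(1)$ for $2\le j\le l+1$, uniformly on $[-C_1h_{\min},C_1h_{\min}]$. The chain rule and (a), with $W=\hat H-H$, then give

$$
h_{\min}^j(\Psi\circ\hat G)^{(j)}=h_{\min}^j\Psi^{(j)}\circ\hat G+o_p(\zeta)=h_{\min}^j\Psi^{(j)}+o_p(\zeta),\qquad1\le j\le l+1.
$$

So $|\Psi\circ\hat G-\Psi|_*=o_p(\zeta)$.

For every scale, $\Theta=f(0)+o_p(1)$ uniformly on $[-a,a]$. Since $\Delta$ is regular and vanishes at zero, the fourth term is negligible. As $\Phi'$ has $l+1$ bounded derivatives near zero, the chain rule gives $|\Theta|_*=O_p(h_{\min})=o_p(1)$. Leibniz's rule then gives $|\Delta(\Theta-f(0))|_*=o_p(\zeta)$. All four terms of (A.4) thus have the two required properties. □
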